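# Generalized Principal Component Analysis without Sparsity: A Sharp Sample Size Threshold for the Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Principal Component Analysis (GPCA) fits a matrix factor model after weighting by the row and column covariance matrices of the errors. Its existing theory takes these matrices to be well conditioned and either known or sparse, and lets the sample size $T$ diverge. We allow them to be arbitrary and unknown, and determine how large $T$ must be. For large $p_1\times p_2$ observations and known, fixed factor numbers $(k_1,k_2)$, the threshold is
$$T_*=\max\Big\{\frac{p_2}{p_1}+\frac{k_1}{k_2},\ \frac{p_1}{p_2}+\frac{k_2}{k_1}\Big\}.$$
Suppose that the errors are Gaussian and the factors are nondegenerate and of comparable strength, and measure loss after whitening. If $T\ge(1+\epsilon)T_*$, a data-driven GPCA estimates the common components at the oracle rate, uniformly over all positive definite covariance matrices. If $T\le T_*-\epsilon$, no estimator of the two loading spaces is uniformly consistent, however strong the factors are. For square observations with $k_1=k_2$, three matrices suffice for the oracle rate and two do not. When $T\to\infty$ and the factors are sufficiently strong, we also find the minimax constant above the threshold: unknown covariances multiply the squared error of the row loadings by $\{1-p_2/(Tp_1)\}^{-1}$.

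## 1 Introduction

The matrix factor model of Wang et al. (2019) describes $p_1\times p_2$ observations through a few row and column factors. With separable errors, it reads
$$X_t=RF_tC^\top+U^{1/2}Z_tV^{1/2},\qquad t=1,\dots,T.\tag{1.1}$$
Here $R\in\mathbb R^{p_1\times k_1}$ and $C\in\mathbb R^{p_2\times k_2}$ are the loadings, $S_t=RF_tC^\top$ is the common component, and $U,V$ are the row and column covariance matrices. The principal component methods of Yu et al. (2022) and Chen and Fan (2023) do not use $U$ and $V$. He et al. (2024), extending Choi (2012), introduced GPCA, which minimizes
$$\sum_{t=1}^T\big\|U^{-1/2}(X_t-RF_tC^\top)V^{-1/2}\big\|_F^2.\tag{1.2}$$
They call the method *Oracle* GPCA when $U,V$ are known. Their *data-driven* version thresholds the residual covariance matrices of an unweighted fit. Its theory assumes that $U,V$ are sparse, that their eigenvalues are bounded above and below, and that $T\to\infty$.

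Weighting matters most when the errors are badly conditioned, which these assumptions exclude. The oracle has no difficulty there, because its performance depends on $U,V$ only through $U^{-1/2}R$ and $V^{-1/2}C$. For a data-driven method, even identification is in doubt. A large eigenvalue of $U$ looks like a factor, and a true factor may be small in the original units. The unweighted fit can then be inconsistent, and its residuals give no starting point.

Two lines of work come closest to this problem. The first treats low-rank signals in heteroscedastic noise. It assumes independent noise entries (Zhang et al., 2022), known covariances (Zhang and Mondelli, 2024), or a separate sample of pure noise (Gavish et al., 2022). The second treats unrestricted $U,V$ without a signal. Drton et al. (2021) and Derksen and Makam (2021) study existence and uniqueness of the maximum likelihood estimator (MLE). For $p_1\le p_2$, Franks et al. (2026) bound its error when $T$ exceeds $p_2/p_1$ by logarithmic factors, and He and Cheng (2026) replace these factors by a large unspecified constant.

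This paper makes three contributions.

First, we construct a data-driven GPCA that attains the oracle rate for all $U,V$ once $T\ge(1+\epsilon)T_*$, where
$$T_*=\max(T_R,T_C),\qquad T_R=\frac{p_2}{p_1}+\frac{k_1}{k_2},\qquad T_C=\frac{p_1}{p_2}+\frac{k_2}{k_1}.$$
The sample size may be as small as three. We assume known factor numbers, nondegenerate factors of comparable strength, and errors that are Gaussian up to an independent sub-Gaussian term.

Second, we show that the threshold is sharp. The oracle rate for the loadings fails at $T_*$, and consistency fails below it. The reason is a count of equations. The $k_2$ columns that carry the factors supply $Tp_1k_2$ numbers. These must determine $p_1k_1$ loadings and about $p_2k_2$ coefficients for regressing their errors on the other columns. The count is favourable exactly when $T>T_R$. Our main theorem says that this count and its transpose are the only obstructions, although the factors, both loadings and both covariance matrices are all unknown.

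Third, for Gaussian errors, $T\to\infty$ and sufficiently strong factors, we determine the exact minimax cost of not knowing $U$ and $V$.

Section 2 gives the estimator and the threshold. Section 3 gives the minimax constant, and Section 4 discusses limitations. All proofs are in the Appendix.

We use the following notation. Put $p=\min(p_1,p_2)$, $d=p_1+p_2+T$ and $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $s_{\min}$ is the smallest singular value. We write $P_A$ for the orthogonal projection onto a subspace $A$, or onto the column space of a matrix $A$, and $A^\perp$ for the orthogonal complement. For matrices with $k$ independent columns, $\mathcal D(A,B)=k^{-1/2}\|(I-P_A)P_B\|_F$. The span of the first $j$ coordinate vectors is $\mathcal I_j$, and $[Y_t]_t$ denotes horizontal concatenation. The positive constants $c,M$, and those hidden in $\lesssim$ and $\asymp$, may change between occurrences. They depend only on $k_1,k_2$ and the parameters $\epsilon,\kappa,\tau$ below.

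## 2 Methodology

### 2.1 GPCA with Unrestricted Covariance Matrices

Transpose the data if necessary so that $p_1\le p_2$. We estimate the covariance matrices in two stages. The first produces weights that are accurate up to constant factors, except possibly on the loading spaces. The second repairs them on those spaces.

For a set $\mathcal T$ of time points, let
$$\mathsf U_{\mathcal T}(\Omega)=\sum_{t\in\mathcal T}X_t\Omega X_t^\top,\qquad \mathsf V_{\mathcal T}(\Theta)=\sum_{t\in\mathcal T}X_t^\top\Theta X_t.$$
The flip-flop algorithm (Dutilleul, 1999) inverts these matrices in turn. We invert them only on selected subspaces. If the columns of $A$ are a basis of $\mathcal A$, write $\Sigma^{[\mathcal A]}=A(A^\top\Sigma A)^{-1}A^\top$. Put $m=\lfloor p_1/30\rfloor$ and
$$\mathcal A_1=\{x\in\mathcal I_{29m}:\ X_1^\top x,\ X_2^\top x\perp\mathcal I_{10m}\},\qquad \mathcal A_2=\{y\in\mathcal I_{25m}:\ X_1y,\ X_2y\perp\mathcal I_{10m}\}.$$

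**Algorithm 1 (Pilot weights).** Fit a centred matrix normal model by maximum likelihood to the leading $10m\times10m$ blocks of $X_1,X_2,X_3$. Let $\Omega_0$ be the fitted column precision matrix, padded with zeros. Then compute:

1. $\Theta_1=\mathsf U_{[3]}(\Omega_0)^{[\mathcal A_1]}$;
2. $\Omega_1=\mathsf V_{[3]}(\Theta_1)^{[\mathcal A_2]}$;
3. $\Theta_2=\mathsf U_{\{3\}}(\Omega_1)^{[\mathcal I_{4m}]}$;
4. $\Omega_2=\mathsf V_{[3]}(\Theta_2)^{[\mathcal I_{11m}]}$;
5. $\Theta=\mathsf U_{[3]}(\Omega_2)^{-1}$;
6. $\Omega=\mathsf V_{[T]}(\Theta)^{-1}$.

We show only that $\Omega_0$ is accurate in most directions. The subspaces $\mathcal A_1,\mathcal A_2$ remove the remaining bad directions. They supply the independence that sample splitting would give if more observations were available.

Call an array $\Phi=(\Phi_1,\dots,\Phi_T)$ of $k_1\times k_2$ matrices *balanced* if
$$\frac1T\sum_t\Phi_t\Phi_t^\top=k_2I_{k_1},\qquad \frac1T\sum_t\Phi_t^\top\Phi_t=k_1I_{k_2}.$$
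Let $\mathcal B$ be the compact set of balanced arrays.

**Algorithm 2 (Data-driven GPCA).**

1. For $\Phi\in\mathcal B$, define the symmetric matrix $Q_\Phi$ by
$$\operatorname{vec}(B)^\top Q_\Phi\operatorname{vec}(B)=\min_{A\in\mathbb R^{p_1\times k_1}}\sum_t\big\|\Theta^{1/2}(X_tB-A\Phi_t)\big\|_F^2,\qquad B\in\mathbb R^{p_2\times k_2}.$$
Let $\Omega_\Phi$ be the sum of the $k_2$ diagonal $p_2\times p_2$ blocks of $Q_\Phi^{-1}$.
2. Choose $\hat\Phi\in\mathcal B$ to minimize $\max_{\Psi\in\mathcal B}\lambda_{\max}(\Omega_\Phi^{-1}\Omega_\Psi)$ over $\Phi$, and put $\hat V=\Omega_{\hat\Phi}^{-1}$.
3. Obtain $\hat U$ in the same way from the transposed data, with $\Omega$ in place of $\Theta$.
4. Let $(\hat R,\hat F,\hat C)$ be a global minimizer of (1.2) with $\hat U,\hat V$ in place of $U,V$, taking $\hat R,\hat C$ of full column rank. Put $\hat S_t=\hat R\hat F_t\hat C^\top$.

If a required inverse does not exist, the output is arbitrary. Step 2 rests on a one-sided property. Up to a common scale, no candidate $\Omega_\Phi$ is much larger than $V^{-1}$, and the candidate built from the true factors is not much smaller. A candidate that nearly dominates all the others must therefore be accurate.

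### 2.2 Theoretical Results

We treat the factors as fixed. Random factors independent of the errors are handled by conditioning. Write $R^*=U^{-1/2}R$, $C^*=V^{-1/2}C$ and $S_t^*=R^*F_tC^{*\top}$.

**Assumption 1 (Factors and Loadings).** The array $F$ is balanced. The matrices $R^*$ and $C^*$ have full column rank and condition numbers at most $\kappa$. The *factor strength* is $\lambda=s_{\min}(R^*)s_{\min}(C^*)$.

**Assumption 2 (Noise).** We have $Z_t=G_t+H_t$, where $G$ has independent $N(0,1)$ entries and $H$ is independent of $G$. For every deterministic array $Y$,
$$\mathbb E\exp\Big(\sum_t\langle H_t,Y_t\rangle\Big)\le\exp\Big(\frac{\tau^2}2\sum_t\|Y_t\|_F^2\Big).$$

Above the threshold, balance is a normalization. We use the following result of Derksen and Makam (2021, Theorem 1.2).

> **(DM)** If $a^2+b^2<nab$, the centred matrix normal MLE based on $n$ real $a\times b$ matrices exists and is unique, outside a Lebesgue null set of data.

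The inequality $T>T_*$ gives $(T-k_1/k_2)(T-k_2/k_1)>1$, that is, $k_1^2+k_2^2<Tk_1k_2$. By (DM) and the likelihood equations, almost every $F$ can then be balanced by invertible left and right factors, which are absorbed into $R$ and $C$. The pervasive factors of He et al. (2024) correspond to $\lambda^2$ of order $p_1p_2$.

Assumption 2 covers all centred Gaussian errors whose covariance lies between $I_T\otimes V\otimes U$ and $(1+\tau^2)I_T\otimes V\otimes U$. Thus serial dependence is allowed, and separability need hold only up to constants. The only condition on $U$ and $V$ is positive definiteness.

We measure an estimated loading space by the whitened signal that it misses:
$$\mathcal L_R(\hat R)=\sum_t\big\|(I-P_{U^{-1/2}\hat R})S_t^*\big\|_F^2,\qquad \mathcal L_C(\hat C)=\sum_t\big\|S_t^*(I-P_{V^{-1/2}\hat C})\big\|_F^2.$$
Under Assumption 1, the nonzero eigenvalues of $\sum_tS_t^*S_t^{*\top}$ lie between $Tk_2\lambda^2$ and $\kappa^4Tk_2\lambda^2$. Hence
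$$\mathcal L_R(\hat R)\asymp T\lambda^2\,\mathcal D^2(U^{-1/2}\hat R,R^*),\tag{2.1}$$
and likewise for $C$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $T\ge(1+\epsilon)T_*$ with $\epsilon\in(0,1]$. For all positive definite $U,V$ and every $\lambda>0$, the following hold with probability at least $1-Me^{-cp}$.*

1. *The matrices $U^{-1/2}\hat UU^{-1/2}$ and $V^{-1/2}\hat VV^{-1/2}$ have condition numbers at most $M$.*
2. *The common components satisfy*
$$\frac1{Tp_1p_2}\sum_t\big\|U^{-1/2}(\hat S_t-S_t)V^{-1/2}\big\|_F^2\le M\Big(\frac1{Tp_1}+\frac1{Tp_2}+\frac1{p_1p_2}\Big).$$
3. *The loadings satisfy $\mathcal L_R(\hat R)+\mathcal L_C(\hat C)\le Md$, and*
$$\mathcal D^2(U^{-1/2}\hat R,R^*)+\mathcal D^2(V^{-1/2}\hat C,C^*)\le\frac{Md}{T\lambda^2}.$$

Part 2 is the rate that He et al. (2024) obtain for Oracle GPCA. It corresponds to a total squared error of the order of the number of free parameters in the signal; see Zhang and Xia (2018) for lower bounds of this order under white noise. Part 3 gives consistency whenever $T\lambda^2/d\to\infty$, so the factors may be much weaker than pervasive.

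The lower bounds hold in a small submodel. Let $\mathcal P(F,\lambda)$ consist of the models in which $H=0$, $U=I$, $C=(I_{k_2},0)^\top$ and $F$ are all known. The unknowns are $V$, subject to $C^\top V^{-1}C=I$, and $R$, whose singular values lie in $[\lambda,2\lambda]$. For $F\in\mathcal B$, these models satisfy Assumption 1 with $\kappa=2$.

**Theorem 2.2.** *Let $p\to\infty$, with $T,F,\lambda$ allowed to vary, and let $\check R$ be any sequence of estimators.*

1. *Suppose that $T\le T_R-\epsilon$ for a fixed $\epsilon\in(0,1]$. For any $F$ and $\lambda$, there is a sequence of models in $\mathcal P(F,\lambda)$ along which*
$$\mathbb P\big\{\mathcal D^2(\check R,R)\ge\epsilon/(5k_1)\big\}\to1.$$
2. *Suppose that $T_R\ge T_C$, $\limsup T/T_R\le1$, $F\in\mathcal B$ and $T\lambda^2/p_1\to\infty$. There is a sequence of models in $\mathcal P(F,\lambda)$ along which $\mathcal L_R(\check R)/p_1\to\infty$ in probability.*

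*The transposed statements hold for $C$.*

For a fixed sample size, the two theorems give an exact criterion.

**Corollary 2.1.** *Fix $T,k_1,k_2$ with $\mathcal B\neq\emptyset$, and fix $\kappa\ge2$ and $\tau\ge0$. Let $p\to\infty$, $p_2/p_1\to\gamma\in(0,\infty)$ and $\lambda_0^2/p\to\infty$. Consider all models that satisfy Assumptions 1 and 2 with strength at least $\lambda_0$. An estimator with $\mathcal L_R+\mathcal L_C=O_p(p)$ uniformly over these models exists if and only if*
$$T>\max\{\gamma+k_1/k_2,\ \gamma^{-1}+k_2/k_1\}.$$
*If $T$ is strictly smaller than this maximum, no estimator is uniformly consistent for both whitened loading spaces.*

**Example 1.** Let $k_1=k_2$. Two observations never give the oracle rate. Three give it exactly when $1/2<\gamma<2$. For $T=3$ and $\gamma=2.3$, the matrix normal MLE exists uniquely by (DM), yet $R$ cannot be estimated consistently at any factor strength. The threshold for the factor model therefore differs from the existence threshold of that MLE.

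## 3 Efficient Data-driven GPCA in Long Panels

When $T\to\infty$, one more step attains the optimal constant. Again take $p_1\le p_2$.

**Algorithm 3 (Refined GPCA).**

1. Compute $(\hat R,\hat F,\hat C)$ by Algorithm 2.
2. Hold out $T_0=\lceil\sqrt T\rceil$ time points chosen uniformly at random. Apply Algorithm 1 to the first $p'=\min\{p_2,\lfloor T_0p_1/2\rfloor\}$ columns of these observations. Let $\Omega'$ be the resulting column weight, padded with zeros.
3. On the remaining time points, regress every entry of $X_t$ on the $k_1k_2$ entries of $\hat F_t$. Let $X_t^\parallel$ be the fitted values and $X_t^\perp$ the residuals. Put
$$\tilde U=\sum_tX_t^\perp\Omega'X_t^{\perp\top},\qquad \tilde V=\sum_tX_t^{\perp\top}\,\tilde U^{[\hat R^\perp]}X_t^\perp.$$
4. Put $\hat B=\tilde V^{-1}\hat C(\hat C^\top\tilde V^{-1}\hat C)^{-1/2}$. Let $\tilde R$ be $\tilde U^{1/2}$ times the leading $k_1$ left singular vectors of $\tilde U^{-1/2}[X_t^\parallel\hat B]_t$. Define $\tilde C$ symmetrically.

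Step 4 is the one-step update of He et al. (2024), applied to the fitted values.

**Assumption 3 (Long Panels).** The errors are Gaussian with $H=0$, and $p,T\to\infty$ with
$$\frac{p_2}{Tp_1}\to\rho_1<1,\qquad\frac{p_1}{Tp_2}\to\rho_2<1,\qquad d^2=o(pT\lambda^2).$$
The smallest eigenvalue of $T^{-1}\sum_t\operatorname{vec}(F_t)\operatorname{vec}(F_t)^\top$ is bounded away from zero.

For pervasive factors, the strength condition reduces to $T=o(p\,p_1p_2)$.

**Theorem 3.1.** *Let Assumptions 1 to 3 hold.*

1. *For arbitrary sequences of positive definite $U,V$,*
$$\frac{\mathcal L_R(\tilde R)}{k_1p_1}\xrightarrow{p}\frac1{1-\rho_1},\qquad \frac{\mathcal L_C(\tilde C)}{k_2p_2}\xrightarrow{p}\frac1{1-\rho_2}.$$
*If Step 4 uses the true $U,V$, both limits equal one.*
2. *For any sequence of estimators $\check R$ and any $b<(1-\rho_1)^{-1}$, there is a sequence of models in $\mathcal P(F,\lambda)$ along which $\mathbb P\{\mathcal L_R(\check R)\ge bk_1p_1\}\to1$. The transposed statement holds for $C$.*

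In this regime, the row loadings can be estimated with oracle efficiency for all $U,V$ exactly when $p_2=o(Tp_1)$. Otherwise oracle efficiency requires a restriction on the covariances, such as the sparsity used by He et al. (2024). The factor $(1-\rho)^{-1}$ is classical for weighting by a sample covariance matrix of pure noise (Reed et al., 1974). Theorem 3.1 shows that it is the minimax cost here, where no pure noise is observed.

## 4 Discussion

Under Assumptions 1 and 2, sparsity, bounded conditioning and a diverging sample size can all be removed from the rate theory of data-driven GPCA. What remains is the requirement that $T$ exceed $T_*$.

The results have several limitations. The constants in Theorem 2.1 are large and unoptimized, and we make no claim about performance at moderate dimensions. The factor numbers are assumed known. Algorithm 2 uses global minimizers of nonconvex criteria. The search in its Step 2 can be restricted to a grid of mesh $1/\lambda$ (Remark C.1), which has polynomial size for bounded $T$ and pervasive factors, but we give no efficient algorithm for general $T$. Finally, we have not determined the minimax constant for fixed $T$, or whether a slower consistent rate is possible at $T=T_*$.

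## Appendix: Proofs

Throughout, $p$ exceeds a sufficiently large constant. "With high probability" means with probability at least $1-Me^{-cp}$.

### A Preliminaries

Let $U=L_1L_1^\top$ and $V=L_2L_2^\top$ be the Cholesky factorizations, and replace $X_t$ by $L_1^{-1}X_tL_2^{-\top}$. The matrices $L_i^\top$ preserve every $\mathcal I_j$, and the initial MLE is almost surely unique by (DM). Hence each row weight $W$ in the algorithms becomes $L_1^\top WL_1$, up to a scalar, and each column weight becomes $L_2^\top WL_2$. The estimators transform accordingly. The new noise is $O_1Z_tO_2^\top$ with $O_i$ orthogonal, and it still satisfies Assumption 2. **In the proofs of the upper bounds we may therefore take $U=I$ and $V=I$.**

Suppose that $p_1\le p_2\le Tp_1$, and let $Z_t^{\square}$ be the leading $p_1\times p_1$ block of $Z_t$. With high probability, for all unit vectors $x,y$,
$$\max_{t\le3}\|Z_t^\square\|^2\lesssim p_1,\quad \sum_t\|Z_ty\|^2\lesssim Tp_1,\quad\sum_t\|Z_t^\top x\|^2\lesssim Tp_2,\quad\sum_t(x^\top Z_ty)^2\lesssim d.\tag{A.1}$$
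Each is a bound on the norm of a bilinear or trilinear form. It follows from the sub-Gaussian tail bound and a union bound over nets of constant mesh. We intersect with this event, and never condition on it.

The identity $z^\top\Sigma^{[\mathcal A]}z=\max_{x\in\mathcal A}(2z^\top x-x^\top\Sigma x)$ has the following consequence. If $x^\top\Sigma x\ge a\|x\|^2$ on $\mathcal A$, with $a>0$, and $x^\top\Sigma x\le b\|x\|^2$ on a subspace $\mathcal A'\subset\mathcal A$, then
$$b^{-1}P_{\mathcal A'}\preceq\Sigma^{[\mathcal A]}\preceq a^{-1}P_{\mathcal A}.\tag{A.2}$$

By a volume bound, every ball of radius $s\sqrt N$ in $\mathbb R^N$ has standard Gaussian measure at most $(\sqrt e\,s)^N$.

**Lemma A.1.** *Let $\Gamma$ be a fixed $N\times q$ matrix plus a standard Gaussian matrix, where $N\ge(1+\eta)q$. For every $M_0$ there is $\zeta=\zeta(\eta,M_0)>0$ such that*
$$\mathbb P\{s_{\min}(\Gamma)\le\zeta\sqrt N,\ \|\Gamma\|\le M_0\sqrt N\}\le e^{-N}.$$

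*Proof.* On this event, some point $x$ of a $\zeta$-net of the unit sphere has $\|\Gamma x\|\le(1+M_0)\zeta\sqrt N$. The probability is at most $(3/\zeta)^q\{\sqrt e(1+M_0)\zeta\}^N$. Take $\zeta$ small. ∎

### B The Pilot Weights

This section uses only Assumption 2 and the bounds $\operatorname{rank}R\le k_1$ and $\operatorname{rank}C\le k_2$. The signal may be of any size.

**Lemma B.1.** *Let $n=10m$, and let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $\Omega_0$ on $\mathcal I_n$. With high probability, all $\omega_j$ with $0.001n\le j\le0.998n$ are within a constant factor of each other.*

The dimension count in the proof is a metric version of the one that makes generic tuples of matrices dimension expanders (Reineke, 2022).

*Proof.* Let $X_t^0,Z_t^0$, for $t\le3$, be the leading $n\times n$ blocks. Let $\Theta_0$ be the fitted row precision matrix, with eigenvalues $\theta_1\ge\dots\ge\theta_n$. The likelihood equations say that $Y_t=\Theta_0^{1/2}X_t^0\Omega_0^{1/2}$ satisfies
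$$\sum_tY_tY_t^\top=\sum_tY_t^\top Y_t=3nI.\tag{B.1}$$
Put $h=\lfloor10^{-5}n\rfloor$, and consider integers $i,j\ge0.001n$ with $i+j=n-2h$. We claim that with high probability, for all such $i,j$ and all orthogonal projections $P_1,P_2$ of ranks $i,j$,
$$\sum_t\|P_1X_t^0P_2\|_F^2\gtrsim n^2.\tag{B.2}$$

Pass to subspaces of the two ranges that are orthogonal to $R$ and $C$, of dimensions $i'=i-k_1$ and $j'=j-k_2$. It then suffices to prove (B.2) for $Z^0$ and these ranks. The rank-$i'$ projections have a $\zeta$-net in spectral norm of size at most $(M/\zeta)^{i'(n-i')}$ (Szarek, 1982). On (A.1), if some pair has $\sum_t\|P_1Z_t^0P_2\|_F^2\le\zeta^2n^2$, then some pair from the nets has this sum at most $M\zeta^2n^2$.

For a fixed pair, and given $H$, this has probability at most $(M\zeta)^{3i'j'}$. The exponent of $\zeta$ in the union bound is
$$3i'j'-i'(n-i')-j'(n-j')=i'j'-(i'+j')(2h+k_1+k_2)\ge10^{-4}n^2.$$
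A small constant $\zeta$ proves the claim.

Apply (B.2) to the leading eigenspaces of $\Theta_0$ and $\Omega_0$. Since $\sum_t\|Y_t\|_F^2=3n^2$, we obtain $\theta_i\omega_j\lesssim1$.

For a reverse bound, let $P_1$ project onto the vectors $x$ in the span of the last $n-i$ eigenvectors of $\Theta_0$ that satisfy $\Theta_0^{1/2}x\perp R$. Let $P_2$ project onto the span of the last $n-j-h$ eigenvectors of $\Omega_0$. By (B.1),
$$\sum_t\|P_1Y_tP_2\|_F^2\ge3n(n-i-k_1)-3n(j+h)=3n(h-k_1).$$
The signal does not contribute to the left side, which is therefore at most $\theta_i\omega_{j+h}\sum_t\|Z_t^0\|_F^2\lesssim\theta_i\omega_{j+h}n^2$. Thus $\theta_i\omega_{j+h}\gtrsim1$, and so $\omega_j\lesssim\omega_{j+h}$. Iterating a bounded number of times proves the lemma. ∎

Call a weight $W$ *good on* a subspace $\mathcal E$ if $\sigma P_{\mathcal E}\preceq W\preceq M\sigma I$ for some $\sigma>0$.

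**Proposition B.1.** *If $T\ge3$ and $p_1\le p_2\le Tp_1/(1+\epsilon)$, then with high probability $\Theta$ is good on $R^\perp$ and $\Omega$ is good on $C^\perp$.*

*Proof.* Rescaling a weight only rescales the later ones, so we normalize $\sigma=1$ at each step. Lemma A.1 is always applied conditionally on $H$ and on the entries specified below. Its norm condition follows from (A.1).

*Step 1.* Let $\mathcal E_0\subset\mathcal I_{10m}$ be the span of the eigenvectors covered by Lemma B.1. It is determined by the leading blocks and has codimension at most $m/10$ in $\mathcal I_{10m}$. Normalize the corresponding eigenvalues to lie in $[1,M]$. Write $x\in\mathcal I_{29m}$ as $x_0+x_1$, with $x_0\in\mathcal I_{10m}$ and $x_1\perp\mathcal I_{10m}$. Define
$$\mathcal M=\Big\{(z_1,z_2,z_3)\in(\mathcal E_0\cap C^\perp)^3:\ \sum_{t\le3}X_tz_t\perp\mathcal I_{10m}\Big\}.$$
This space is also determined by the leading blocks, and
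$$\dim\mathcal M\ge3(9.9m-k_2)-10m\ge19.5m.$$
By construction, $P_{\mathcal M}(X_t^\top x)_{t\le3}=P_{\mathcal M}(Z_t^\top x_1)_{t\le3}$. The vector $x_1$ has $19m$ free coordinates, and the corresponding rows of $G$ are independent of the leading blocks. Lemma A.1 therefore gives, for all $x\in\mathcal I_{29m}$,
$$x^\top\mathsf U_{[3]}(\Omega_0)x\ge\big\|P_{\mathcal M}(X_t^\top x)_{t\le3}\big\|^2\gtrsim m\|x_1\|^2.\tag{B.3}$$

Now let $x\in\mathcal A_1$, and let $P$ project onto $\mathcal I_{10m}\cap C^\perp$. Then $PZ_t^\top x_0=-PZ_t^\top x_1$ for $t=1,2$. The map $x_0\mapsto(PZ_t^\top x_0)_{t\le2}$ goes from dimension $10m$ to dimension at least $20m-2k_2$. Lemma A.1 and (A.1) give $\|x_0\|\lesssim\|x_1\|$. Hence the form in (B.3) is $\gtrsim m\|x\|^2$ on all of $\mathcal A_1$.

By (A.1), the same form is $\lesssim m\|x\|^2$ on
$$\mathcal E_1=\{x\in\mathcal A_1\cap R^\perp:\ P_{\mathcal I_{10m}}X_3^\top x\in\mathcal E_0\}.$$
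By (A.2), $\Theta_1$ is good on $\mathcal E_1$. This space has dimension at least $9m-k_1-m/10\ge8.8m$. It is determined by the first $10m$ columns of $X_1,X_2,X_3$.

*Step 2.* Write $y\in\mathcal I_{25m}$ as $y_0+y_1$ in the same way, and put
$$\mathcal M'=\Big\{(z_1,z_2,z_3)\in\mathcal E_1^3:\ \sum_{t\le3}X_t^\top z_t\perp\mathcal I_{10m}\Big\}.$$
Its dimension is at least $16.4m$, and it is determined by the first $10m$ columns. We have $P_{\mathcal M'}(X_ty)_{t\le3}=P_{\mathcal M'}(Z_ty_1)_{t\le3}$, and $y_1$ involves $15m$ new columns. Thus Lemma A.1 gives $y^\top\mathsf V_{[3]}(\Theta_1)y\gtrsim m\|y_1\|^2$.

The transpose of the argument in Step 1 gives $\|y_0\|\lesssim\|y_1\|$ on $\mathcal A_2$. Since $\|\Theta_1\|\lesssim1$, the form is $\lesssim m\|y\|^2$ on the whole of $\mathcal A_2\cap C^\perp$. Hence $\Omega_1$ is good on $\mathcal A_2\cap C^\perp$. This space is determined by $X_1,X_2$ alone.

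*Steps 3 to 6.* These share one argument, which we state for a row update. Suppose that the input weight $W$ is good on $\mathcal E\subset C^\perp$. Then
$$x^\top\mathsf U_{\mathcal T}(W)x\ge\sum_{t\in\mathcal T}\|P_{\mathcal E}Z_t^\top x\|^2.$$
Lemma A.1 bounds the right side below on the target subspace. For $x\perp R$, (A.1) gives an upper bound of the same order on the left side. By (A.2), the output is good on the target subspace intersected with $R^\perp$. The dimensions are as follows.

| Step | Input is good on | Lower bound on $N$ | $q$ | Output is good on |
|---|---|---|---|---|
| 3 | $\mathcal A_2\cap C^\perp$ | $5m-k_2$ | $4m$ | $\mathcal I_{4m}\cap R^\perp$ |
| 4 | $\mathcal I_{4m}\cap R^\perp$ | $3(4m-k_1)$ | $11m$ | $\mathcal I_{11m}\cap C^\perp$ |
| 5 | $\mathcal I_{11m}\cap C^\perp$ | $3(11m-k_2)$ | $p_1\le31m$ | $R^\perp$ |
| 6 | $R^\perp$ | $T(p_1-k_1)$ | $p_2$ | $C^\perp$ |

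In Step 3 we condition on $X_1,X_2$ and use only $G_3$. In the other three steps the subspaces are deterministic. In every case $N/q$ exceeds one by a fixed margin. ∎

### C Proof of Theorem 2.1

The next lemma is where the exact threshold enters. It does not assume $p_1\le p_2$.

**Lemma C.1.** *Let $T\ge(1+\epsilon)T_*$. With high probability, for all $\Phi\in\mathcal B$, $A\in\mathbb R^{p_1\times k_1}$ and $B\in\mathbb R^{p_2\times k_2}$,*
$$\sum_t\|P_{R^\perp}(Z_tB-A\Phi_t)\|_F^2\gtrsim Tp_1\|B\|_F^2.$$

*Proof.* Let $q=p_1-k_1$, and let $N_t$ be the $q\times p_2$ matrix representing $P_{R^\perp}Z_t$ in an orthonormal basis of $R^\perp$. The matrix $\bar\Phi=(Tk_2)^{-1/2}[\Phi_t]_t$ has orthonormal rows. Let the columns of $K$ be an orthonormal basis of its null space, and split $K$ into $T$ blocks $K_t$ of $k_2$ rows. Since $KK^\top=I-\bar\Phi^\top\bar\Phi$, balance gives
$$\sum_tK_t^\top K_t=I,\qquad\sum_tK_tK_t^\top=\beta I_{k_2},\qquad\beta=T-k_1/k_2.$$
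The minimum over $A$ of the sum in the lemma is $f(\Phi,B)^2$, where
$$f(\Phi,B)=\big\|[N_tB]_t(I-\bar\Phi^\top\bar\Phi)\big\|_F=\Big\|\sum_tN_tBK_t\Big\|_F.$$
We may assume $\|B\|_F=1$.

*A determinant inequality.* For every positive definite $k_2\times k_2$ matrix $\Sigma$,
$$\log\det\sum_tK_t^\top\Sigma K_t\ \ge\ \operatorname{tr}\{K^\top(I_T\otimes\log\Sigma)K\}=\beta\log\det\Sigma.\tag{C.1}$$
Indeed, Jensen's inequality gives $\log\{w^\top(I_T\otimes\Sigma)w\}\ge w^\top(I_T\otimes\log\Sigma)w$ for unit $w$. Sum this over $w=Kv$, where $v$ runs through an orthonormal eigenbasis of $K^\top(I_T\otimes\Sigma)K$. This is the capacity inequality for doubly stochastic operators (Gurvits, 2004).

*One point.* Fix $\zeta\in(0,1)$ and put $\Delta(B)=\det(I+\zeta^{-2}B^\top B)$, so that $\Delta(B)\ge\zeta^{-2}$. Given $H$, the $q$ rows of $\sum_tN_tBK_t$ are independent Gaussian vectors with covariance $\sum_tK_t^\top B^\top BK_t$. Whatever their means, the Gaussian integral and (C.1) give
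$$\mathbb E\,e^{-f^2/(2\zeta^2)}\le\det\Big(\sum_tK_t^\top(I+\zeta^{-2}B^\top B)K_t\Big)^{-q/2}\le\Delta(B)^{-q\beta/2}.$$
Therefore, for any constant $M_0$,
$$\mathbb P\{f(\Phi,B)\le M_0\zeta\sqrt{Tp_1}\}\le e^{M_0^2Tp_1/2}\Delta(B)^{-q\beta/2}.\tag{C.2}$$

*The nets.* Partition the sphere $\|B\|_F=1$ into at most $(M/\zeta)^{2k_2^2}$ classes, within each of which the matrices $B^\top B$ differ by at most $\zeta^2$ in norm. Fix a class and a member $B_1$. Then $\Delta(B)\ge2^{-k_2}\Delta(B_1)$ throughout the class. Both the class and the Frobenius ball of radius $\zeta$ about zero lie in the ellipsoid
$$\{B:\ \|B(B_1^\top B_1+\zeta^2I)^{-1/2}\|_F^2\le k_2\}.$$
By comparison of volumes, the class has a $\zeta$-net, chosen inside the class, of size at most $(4\sqrt{k_2})^{p_2k_2}\Delta(B_1)^{p_2/2}$. The matrices $\bar\Phi$ have a $\zeta$-net, chosen among themselves, of size at most $(M/\zeta)^{Tk_1k_2}$.

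On (A.1), moving to the nets changes $f$ by at most $M\zeta\sqrt{Tp_1}$. Moreover,
$$q\beta-p_2\ge p_1(T-T_R)-k_1T\ge\epsilon Tp_1/3.$$
By (C.2) and $p_2\le Tp_1$, the probability that (A.1) holds and $\inf f\le\zeta\sqrt{Tp_1}$ is at most
$$(M/\zeta)^{MT}\,e^{MTp_1}\,\zeta^{\epsilon Tp_1/3}.$$
Here $M$ does not depend on $\zeta$. For a small constant $\zeta$ and large $p_1$, this is at most $e^{-Tp_1}$. ∎

**Proof of Theorem 2.1.** Since $T_R+T_C\ge4$, we have $T\ge3$, and Proposition B.1 applies. Rescale $\Theta$ so that $P_{R^\perp}\preceq Tp_1\Theta\preceq MI$. Because $P_{R^\perp}X_t=P_{R^\perp}Z_t$, Lemma C.1 gives $Q_\Phi\succeq cI$. Hence
$$\Omega_\Phi\preceq MI\qquad\text{for every }\Phi\in\mathcal B.\tag{C.3}$$

Now take $\Phi=F$, and let $\mathcal H=\{B:C^\top B=\alpha I\text{ for some }\alpha\in\mathbb R\}$. For $B\in\mathcal H$, the choice $A=\alpha R$ leaves the residual $Z_tB$. By (A.1), the quadratic form $Q_F$ is at most $M\|B\|_F^2$ on $\mathcal H$. Then (A.2) gives $Q_F^{-1}\succeq cP_{\mathcal H}$.

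The space $\mathcal H$ is the orthogonal sum of $\{B:C^\top B=0\}$ and the line through $B_*=C(C^\top C)^{-1}$. Summing diagonal blocks gives
$$\Omega_F\succeq c\Big(k_2P_{C^\perp}+\frac{B_*B_*^\top}{\|B_*\|_F^2}\Big)\succeq\frac{c}{k_2\kappa^2}I.$$
Together with (C.3), this shows that the criterion in Step 2 of Algorithm 2 is bounded at $F$. It is therefore bounded at $\hat\Phi$, and so $\Omega_F\preceq M\Omega_{\hat\Phi}$. Thus $cI\preceq\Omega_{\hat\Phi}\preceq MI$. The transposed argument applies to $\hat U$, which proves part 1.

Rescale so that $I\preceq\hat U,\hat V\preceq MI$. Put $D_t=\hat S_t-S_t$ and $e^2=\sum_t\|D_t\|_F^2$. Comparing the criterion at $\hat S$ and at $S$ gives
$$ce^2\le\sum_t\|\hat U^{-1/2}D_t\hat V^{-1/2}\|_F^2\le2\sum_t\langle Z_t,\hat U^{-1}D_t\hat V^{-1}\rangle.$$
The matrices $\hat U^{-1}D_t\hat V^{-1}$ share a column space of dimension at most $2k_1$ and a row space of dimension at most $2k_2$. Expand in orthonormal bases of these spaces and use the last bound in (A.1). The right side is then at most $M\sqrt d\,e$, so $e^2\lesssim d$. This is part 2. Finally, $\mathcal L_R(\hat R)$ and $\mathcal L_C(\hat C)$ are at most $e^2$, and (2.1) gives part 3. ∎

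**Remark C.1.** In Algorithm 2, $\mathcal B$ can be replaced by any finite subset containing a point $\Phi$ with $T^{-1}\sum_t\|\Phi_t-F_t\|_F^2\le\lambda^{-2}$. With this $\Phi$ in place of $F$, the residual above gains the term $\alpha R(F_t-\Phi_t)$. Since $|\alpha|\le s_{\min}(C)\|B\|$, its total squared norm is at most $T\kappa^2\|B\|^2$, and the proof is unchanged.

### D Proofs of the Lower Bounds

We use a Gaussian prior and let its variance grow, as in the minimax analysis of least squares (see Mourtada, 2022). Put
$$R=\lambda\begin{pmatrix}I_{k_1}\\ \Xi\end{pmatrix},\qquad V=LL^\top,\qquad L=\begin{pmatrix}I_{k_2}&B^\top\\0&I\end{pmatrix}.$$
Then $L^{-1}C=C$, so $C^\top V^{-1}C=I$. The data have the law of
$$X_t=(RF_t+N_tB+\xi_t,\ \ N_t),$$
where $\xi_t$ and $N_t$ are independent standard Gaussian matrices.

Give the entries of $\Xi$ independent $N(0,1/p_1)$ priors, and those of $B$ independent $N(0,s^2)$ priors. The model belongs to $\mathcal P(F,\lambda)$ with prior probability tending to one. It therefore suffices to prove each bound with probability tending to one under the joint law of parameters and data.

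Let $N$ be the $Tp_1\times(p_2-k_2)$ vertical stack of the $N_t$. Let $\mathsf F(\Xi)$ be the vertical stack of the matrices $\binom0\Xi F_t$. Define a symmetric operator $J$ by
$$\langle\Xi,J\Xi\rangle=\lambda^2\|(I-P_N)\mathsf F(\Xi)\|_F^2.$$
The posterior of $\Xi$ is Gaussian with precision $p_1I+J_s$, where $J_s$ is defined with $(I+s^2NN^\top)^{-1}$ in place of $I-P_N$. As $s\to\infty$, $J_s\to J$. Choose $s$ so large that $J_s\preceq J+I$ with probability tending to one. For any deterministic $a\ge p_1+1$, the posterior covariance then dominates $\Sigma=(aI+J)^{-1}$.

Let $\Pi$ project $\mathbb R^{p_1-k_1}$ onto $\{x:\binom0x\perp\check R\}$. It has corank at most $k_1$, and $\|(I-P_{\check R})R\|_F\ge\lambda\|\Pi\Xi\|_F$. Anderson's (1955) inequality states that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Hence, given the data, $\|\Pi\Xi\|_F^2$ stochastically dominates $\|\Pi\Xi_0\|_F^2$ with $\Xi_0\sim N(0,\Sigma)$.

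The latter variable has mean at least $\operatorname{tr}\Sigma-k_1^2/a$ and variance at most $2p_1k_1/a^2$. Thus
$$\lambda^{-2}\|(I-P_{\check R})R\|_F^2\ge\operatorname{tr}(aI+J)^{-1}-O_p(\sqrt{p_1}/a).\tag{D.1}$$
Since $N$ has full rank almost surely,
$$\dim\ker J\ge k_1(p_1-k_1)-k_2(Tp_1-p_2+k_2)_+.\tag{D.2}$$

**Proof of Theorem 2.2, part 1.** If $T\le T_R-\epsilon$, then (D.2) gives $\dim\ker J\ge\epsilon p_1-k_1^2-k_2^2$. With $a=p_1+1$, the right side of (D.1) is at least $\epsilon-o_p(1)$. When $\|R\|\le2\lambda$, the left side is at most $4k_1\mathcal D^2(\check R,R)$. ∎

For the other two bounds, $F$ is balanced and $T\lambda^2/p_1\to\infty$. Then
$$\|\mathsf F(\Xi)\|_F^2=Tk_2\|\Xi\|_F^2,\qquad \mathcal L_R(\check R)=Tk_2\|(I-P_{\check R})R\|_F^2.$$
Put $\bar J=J/(Tk_2\lambda^2)$. For fixed $\eta>0$, the choice $a=\eta Tk_2\lambda^2$ in (D.1) gives
$$\mathcal L_R(\check R)\ge\operatorname{tr}(\eta I+\bar J)^{-1}-o_p(p_1).\tag{D.3}$$

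We also use a property of the beta distribution. The squared distance from a fixed unit vector of $\mathbb R^{q'}$ to a uniformly random $q$-dimensional subspace has mean $1-q/q'$ and variance at most $2/q'$. The same holds for any weighted average of such squared distances.

**Proof of Theorem 3.1, part 2.** The operator $\bar J$ acts on a space of dimension $n_1=k_1(p_1-k_1)$. The quantity $\operatorname{tr}\bar J/n_1$ is a weighted average of the kind just described, so it tends to $1-\rho_1$ in probability. By Jensen's inequality,
$$\operatorname{tr}(\eta I+\bar J)^{-1}\ge\frac{n_1}{\eta+1-\rho_1+o_p(1)}.$$
Apply (D.3) with $\eta$ small. ∎

**Proof of Theorem 2.2, part 2.** The inequality $T_R\ge T_C$ is equivalent to $p_2/p_1\ge k_2/k_1$. Fix $u\in(0,1]$. Append $\lceil up_2\rceil$ independent Gaussian columns to $N$, obtaining $N^+$ and the corresponding operator $J^+$. Since $Tp_1\le(1+o(1))(p_2+p_1k_1/k_2)$, the analogue of (D.2) gives $\dim\ker J^+\ge cup_1$ for large $p$. The constant $c$ does not depend on $u$.

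Given the column space of $N^+$, that of $N$ is uniformly distributed inside it. For $\Xi\in\ker J^+$, the columns of $\mathsf F(\Xi)$ lie in the larger space. By the beta property, the compression of $\bar J$ to $\ker J^+$ has average eigenvalue at most $u/(1+u)+o_p(1)$. With probability tending to one, at least half of these eigenvalues are therefore at most $2u$.

Let $n(x)$ count the eigenvalues of $\bar J$ in $[0,x]$. By the min-max principle, $n(2u)\ge cup_1/2$. Apply this to the finitely many values $u=2^{-j}\ge\eta$ in
$$\operatorname{tr}(\eta I+\bar J)^{-1}=\int_0^\infty\frac{n(x)}{(\eta+x)^2}\,dx.$$
Each interval $[2u,4u]$ contributes at least $cp_1/25$, so the trace is $\gtrsim p_1\log(1/\eta)$. Apply (D.3) and let $\eta\to0$ sufficiently slowly. ∎

**Proof of Corollary 2.1.** Here $d$ is of order $p$, so Theorem 2.1 gives sufficiency. For necessity, pass to a subsequence and transpose so that $T_R\ge T_C$. Then apply part 2 of Theorem 2.2 with $\lambda=\lambda_0$. Part 1 gives the last assertion. ∎

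### E Proof of Theorem 3.1, Part 1

Take $U=I$, $V=I$ and $p_1\le p_2$, so that $\rho_2=0$. Put $r=k_1k_2$, $T_1=T-T_0$ and $\delta^2=d/(T\lambda^2)$. Assumption 3 gives
$$\delta\to0,\qquad\delta\sqrt d=o(\sqrt{p_1}),\qquad d=O(Tp_1),\qquad d=o(Tp').$$
Orders of matrices refer to the spectral norm. For an array $Y$, they refer to the larger of $\|[Y_t]_t\|$ and $\|[Y_t^\top]_t\|$.

Replace $R,C$ by orthonormal bases, and write $S_t=R\Gamma_tC^\top$. The held-out times contribute $O_p(T_0)=o_p(T)$ to $\sum_t\|F_t\|_F^2$. Dropping them therefore changes both losses by a factor $1+o_p(1)$. From now on, $t$ runs over the remaining times.

The $T_1\times r$ matrix with rows $\operatorname{vec}(\Gamma_t)^\top$ has all singular values of order $\sqrt T\lambda$. Let $\mathcal F$ be its column space, and let $\hat{\mathcal F}$ be the span of the estimated factor series. Theorem 2.1 gives $\sum_t\|\hat S_t-S_t\|_F^2=O_p(d)$. It follows that
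$$\|P_{\hat R}-P_R\|+\|P_{\hat C}-P_C\|+\|P_{\hat{\mathcal F}}-P_{\mathcal F}\|=O_p(\delta).$$

Let $P_{\mathcal F}$ and $P_{\hat{\mathcal F}}$ act on the time index. Put $Z^\bullet=P_{\mathcal F}Z$ and $Z^\circ=Z-Z^\bullet$. Given the split, $Z^\bullet$, $Z^\circ$ and $\Omega'$ are independent. After a rotation of time, $Z^\bullet$ and $Z^\circ$ consist of $r$ and $T_1-r$ standard Gaussian matrices. We have
$$X^\parallel=P_{\hat{\mathcal F}}S+Z^\bullet+E,\qquad X^\perp=S^\perp+Z^\circ-E,$$
where $E=(P_{\hat{\mathcal F}}-P_{\mathcal F})Z$ and $S^\perp=(I-P_{\hat{\mathcal F}})S$.

The difference of the two projections has rank at most $2r$. The last bound in (A.1) therefore gives $E=O_p(\delta\sqrt d)$. Also $S^\perp=(I-P_{\hat{\mathcal F}})(S-\hat S)$, and the columns of each $S_t^\perp$ lie in the span of $R$. Hence
$$S^\perp=O_p(\sqrt d),\qquad(I-P_{\hat R})S^\perp=O_p(\delta\sqrt d).\tag{E.1}$$

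*The covariance estimators.* Normalize $\|\Omega'\|=1$. By Proposition B.1, $\operatorname{tr}\Omega'\asymp p'$ with high probability. Divide $\tilde U$ by $(T_1-r)\operatorname{tr}\Omega'$, and let $U_0$ be the same normalized sum with $Z^\circ$ in place of $X^\perp$. Bernstein's inequality and a net give $U_0=I+O_p(\sqrt{p_1/(Tp')})$. By (E.1),
$$\tilde U=I+o_p(1),\qquad P_{\hat R^\perp}\tilde UP_{\hat R^\perp}=P_{R^\perp}U_0P_{R^\perp}+O_p(\delta).$$
With $P=P_{\mathcal A}$, we have $\Sigma^{[\mathcal A]}=(P\Sigma P+I-P)^{-1}-(I-P)$. Thus $\tilde U^{[\hat R^\perp]}=U_0^{[R^\perp]}+O_p(\delta)$.

Divide $\tilde V$ by $\nu=(T_1-r)(p_1-k_1)$. Using (E.1) again,
$$\tilde V=V_0+O_p(\delta),\qquad V_0=\nu^{-1}\sum_tZ_t^{\circ\top}U_0^{[R^\perp]}Z_t^\circ.$$
Given the split, $V_0$ is independent of $Z^\bullet$. It equals $W+o_p(1)$, where $W=\nu^{-1}\sum_tZ_t^{\circ\top}P_{R^\perp}Z_t^\circ$ is a normalized Wishart matrix with $p_2/\nu\to\rho_1<1$.

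The extreme eigenvalues of $W$ tend to $(1\pm\sqrt{\rho_1})^2$. By the Marchenko–Pastur law, the normalized traces of $W^{-1}$ and $W^{-2}$ tend to $(1-\rho_1)^{-1}$ and $(1-\rho_1)^{-3}$ (Bai and Silverstein, 2010). Rotation invariance of $W$ then gives
$$C^\top V_0^{-1}C\xrightarrow{p}(1-\rho_1)^{-1}I,\qquad C^\top V_0^{-2}C\xrightarrow{p}(1-\rho_1)^{-3}I.$$

The span of $\tilde R$ does not depend on the basis $\hat C$ or on the scale of $\hat B$. Choose $\hat C=C+O_p(\delta)$ and multiply $\hat B$ by $\sqrt{1-\rho_1}$. Then $\hat B=B_0+O_p(\delta)$, where $B_0=\sqrt{1-\rho_1}\,V_0^{-1}C(C^\top V_0^{-1}C)^{-1/2}$ satisfies
$$C^\top B_0\xrightarrow{p}I,\qquad B_0^\top B_0\xrightarrow{p}(1-\rho_1)^{-1}I.\tag{E.2}$$

*The row loadings.* Put $\Lambda_0=[\Gamma_t]_t$ and $N=[Z_t^\bullet B_0]_t$. The $k_1$ singular values of $\Lambda_0$ are of order $\sqrt T\lambda$, and independence gives $N=O_p(\sqrt{p_1})$. Since $\delta\sqrt d=o(\sqrt{p_1})$,
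$$Y:=[X_t^\parallel\hat B]_t=R\Lambda+N+o_p(\sqrt{p_1}),\qquad\Lambda=\Lambda_0+o_p(\sqrt T\lambda).$$
Let $Q$ be an orthonormal basis of the leading $k_1$-dimensional right singular space of $\tilde U^{-1/2}Y$. Then $\tilde R$ and $YQ$ have the same span. Let $Q_0$ be an orthonormal basis of the row space of $\Lambda_0$.

The matrix $\tilde U$ is well conditioned and $\sqrt{p_1}=o(\sqrt T\lambda)$. By singular subspace perturbation (Wedin, 1972), we may take $Q=Q_0+o_p(1)$. Therefore
$$YQ=R\Lambda_0Q_0\{I+o_p(1)\}+NQ_0+o_p(\sqrt{p_1}),$$
and in particular $P_{\tilde R}=P_R+o_p(1)$. Multiply by $I-P_{\tilde R}$, which annihilates the left side. This gives
$$\mathcal L_R(\tilde R)=\{1+o_p(1)\}\|(I-P_{\tilde R})R\Lambda_0Q_0\|_F^2=\|(I-P_R)NQ_0\|_F^2+o_p(p_1).$$

Given $B_0$ and the split, the rows of $NQ_0$ are independent centred Gaussian vectors with covariance $Q_0^\top(P_{\mathcal F}\otimes B_0^\top B_0)Q_0$. The columns of $Q_0$ lie in $\mathcal F\otimes\mathbb R^{k_2}$. By (E.2), this covariance tends to $(1-\rho_1)^{-1}I_{k_1}$. The law of large numbers gives the limit for $\tilde R$.

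*The column loadings and the oracle.* In the transposed argument, $\hat B$ is replaced by $\tilde U^{-1}\hat R(\hat R^\top\tilde U^{-1}\hat R)^{-1/2}$, which equals $R+o_p(1)$ in a suitable basis. Since $Z^\bullet=O_p(\sqrt{p_2})$, replacing this matrix by $R$ changes the noise term by $o_p(\sqrt{p_2})$. The matrix $\tilde V$ is well conditioned, so the same calculation gives the limit one. If the true covariances are used, the two calculations apply with the weights $C$ and $R$, and both limits equal one. ∎
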